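# Fast mixing and freezing for kernel-based Gibbs measures: a sharp threshold for probabilistic herding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilistic herding draws $n$ quadrature nodes from a Gibbs measure whose energy is the squared maximum mean discrepancy (MMD). Its guarantees improve with the inverse temperature $\beta$, so one needs to know how far $\beta$ can be raised before sampling breaks down. We study this question for Sobolev kernels of integer order $s>d/2+1$ and the uniform target on a flat torus of dimension $d\ge2$. Let $\beta_n^\star=n^{1+2s/d}$. For $n\le\beta\le\beta_n^\star/\mathrm{polylog}(n)$, we determine the spectral gap of the Langevin dynamics of the unlabelled nodes up to a factor $1+o(1)$. This gap *increases* as the temperature decreases, and the Metropolis-adjusted Langevin algorithm mixes in polynomial time from every initial configuration. In dimension two, we prove that the gap is superpolynomially small as soon as $\beta\ge\beta_n^\star\,\mathrm{polylog}(n)$. The threshold is also the statistical limit. Below it, the integration error is of order $\beta^{-1/2}$, and $(\beta_n^\star)^{-1/2}$ is the best rate that any randomized quadrature can achieve.

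*MSC codes:* 65C05, 60J60, 82B21, 82C31.

## 1. Introduction

When an integrand is expensive to evaluate, it pays to spend computing time on the choice of the quadrature nodes. For a target $\pi$ and integrands in a reproducing kernel Hilbert space $\mathcal H_K$, the natural criterion is the worst-case error $\mathrm{MMD}_K(\mu_n,\pi)$ of the empirical measure $\mu_n$ of the nodes. Rouault, Bardenet and Maïda (2024) proposed to draw the nodes from

$$d\mathbb P_{n,\beta}\propto\exp\Big(-\frac\beta2\,\mathrm{MMD}_K^2(\mu_n,\pi)\Big)\,dx_1\cdots dx_n. \tag{1}$$

They proved a concentration inequality that improves on independent sampling when $\beta\gg n$. In practice, they sample (1) with the Metropolis-adjusted Langevin algorithm (MALA).

Their guarantee for the output of MALA is conditional on a mixing time for which no usable bound was available, and they identify this as the main limitation of the method. They hope for polynomial mixing at $\beta=O(n^2)$, expect a bottleneck at lower temperatures, and ask for the right trade-off between accuracy and cost. Both directions are delicate. The energy is not convex. The interaction is also too strong for the usual high-temperature arguments: for a smooth kernel, moving a single node by the typical distance between nodes can raise the energy by a power of $n$.

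We determine this trade-off for periodic Sobolev kernels. It is governed by

$$\beta_n^\star=n^{1+2s/d}.$$

Up to logarithmic factors in $\beta$, the picture is as follows.

- For $n\le\beta\le\beta_n^\star$, the unlabelled nodes relax at a rate of order $(\beta/n)^{1/s}$. There is no bottleneck, and neither a warm start nor annealing is needed.
- In the same range, the integration error is at most of order $\beta^{-1/2}$. At the upper end, this is the optimal randomized rate $n^{-1/2-s/d}$.
- For $\beta\ge\beta_n^\star$ and $d=2$, crystalline configurations trap the dynamics for a time exponential in $\beta/\beta_n^\star$.

Section 2 reviews related work and Section 3 states the results. Section 4 discusses their limitations. The proofs are in Section 5.

## 2. Related work

**Gibbs measures for quadrature.** The bounds of Rouault et al. (2024) hold for general bounded kernels and compactly supported targets, at the rate $n^{-1/2}$. Rouault et al. (2025) incorporate an approximation of the kernel embedding for Coulomb gases, and again leave sampling open. Kernel thinning integrates a single function at the rate $n^{-1}\sqrt{\log n}$ for general kernels (Dwivedi and Mackey, 2022). On the unit ball of the Sobolev space $H^s$, no randomized method has a root mean square error of smaller order than $n^{-1/2-s/d}$ (Bakhvalov, 1959; Novak, 1988). Optimal randomized rates are attained by other constructions, such as that of Chopin and Gerber (2024). Our question is how close Langevin sampling of (1) can come.

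**Mixing of mean-field particle systems.** When $\beta/n$ is fixed, Wang (2024) and Chewi, Nitanda and Zhang (2024) prove log-Sobolev inequalities that are uniform in $n$. For (1), these rely on one-particle bounds that deteriorate exponentially in $\beta/n$. Still at fixed $\beta/n$, Delgadino, Gvalani and Rosenzweig (2026b) identify the limiting log-Sobolev constants for labelled and unlabelled particles, and show that they can differ. Theirs is the closest result to Theorem 3.1. For Coulomb gases at mean-field or weak coupling, see Becker and Menegaki (2026), Rosenzweig (2026) and Guillin et al. (2026). On the line, convexity can give bounds at all temperatures (Chafaï and Lehec, 2020). Here $d\ge2$, and $\beta/n$ may be a large power of $n$.

**Fluctuations and crystallization.** Gaussian fluctuations of Riesz gases at fixed $\beta/n$ are studied by Delgadino et al. (2026a). For colder Coulomb gases, see Leblé and Serfaty (2018) and Serfaty (2023). We borrow two ideas from this literature: the bootstrap on scales of Armstrong and Serfaty (2021), and approximate transport maps, as in Bekerman, Figalli and Guionnet (2015). Our transport map is a version of the backflow of Feynman and Cohen (1956). The slow mixing result uses a lattice sum inequality from the proof by Leblé (2025) that the hexagonal lattice is locally optimal. An energy barrier does not suffice on its own, since near $\beta_n^\star$ it is much smaller than the entropy of the $n$ nodes.

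## 3. Main results

### 3.1 The Gibbs measure and its spectral gaps

Let $\mathbb T=\mathbb R^d/\Lambda_0$ be a flat torus of volume one. The dual of a lattice $\Lambda$ is $\Lambda^*=\{k:k\cdot x\in2\pi\mathbb Z\text{ for all }x\in\Lambda\}$. The following assumption holds throughout.

**Assumption 1.** The dimension is $d\ge2$, the target $\pi$ is uniform on $\mathbb T$, and
$$K(x,y)=c_0+\sum_{k\in\Lambda_0^*\setminus\{0\}}|k|^{-2s}e^{ik\cdot(x-y)}$$
for an integer $s>d/2+1$ and a constant $c_0>0$.

Then $\mathcal H_K=H^s(\mathbb T)$, and $|f|_s^2:=\sum_k|k|^{2s}|\hat f(k)|^2\le\|f\|_{\mathcal H_K}^2$. The measure (1) is the periodic version of that of Rouault et al. (2024), in which no confining term is needed.

Write $H=\frac\beta2\mathrm{MMD}_K^2(\mu_n,\pi)$. The Langevin dynamics $dX=-\nabla H\,dt+\sqrt2\,dB$ has generator $\mathcal L=\Delta-\nabla H\cdot\nabla$ and spectral gap
$$\lambda_{n,\beta}=\inf_F\frac{\mathbb E\sum_i|\nabla_iF|^2}{\operatorname{Var}F}.$$
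A quadrature rule does not depend on the labels of its nodes. We therefore also consider $\lambda^{\rm sym}_{n,\beta}\ge\lambda_{n,\beta}$, the infimum over permutation-invariant $F$. Unless stated otherwise, constants depend only on $\mathbb T$ and $s$, and $n$ is large.

### 3.2 The mixing threshold

**Theorem 3.1 (Fast mixing).** *Uniformly for*
$$n\le\beta\le\beta_n^\star\,(\log n)^{-24s/d},\tag{2}$$
*we have $\lambda_{n,\beta}\ge c>0$ and*
$$\lambda^{\rm sym}_{n,\beta}=(1+o(1))\min_{k\in\Lambda_0^*\setminus\{0\}}\Big(|k|^2+\frac\beta n|k|^{2-2s}\Big).\tag{3}$$
*In particular, $\lambda^{\rm sym}_{n,\beta}\sim s(s-1)^{1/s-1}(\beta/n)^{1/s}$ when $\beta/n\to\infty$.*

The minimum in (3) is the slowest decay rate of the mean-field equation linearized at $\pi$. Repulsion damps the long waves, and diffusion damps the short ones. The theorem says that no symmetric observable, however nonlinear, relaxes more slowly.

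**Theorem 3.2 (Freezing).** *In every dimension, $\lambda^{\rm sym}_{n,\beta}\le Cn^{2/d}$ for all $\beta$, so that (3) fails when $\beta\gg\beta_n^\star$. If $d=2$, there is a constant $A$ such that, for all $\beta\ge\beta_n^\star(\log n)^{A+2}$,*
$$\lambda_{n,\beta}\le\lambda^{\rm sym}_{n,\beta}\le\exp\Big(-\frac{\beta}{\beta_n^\star(\log n)^A}\Big).$$

On every flat two-dimensional torus, the relaxation time of the unlabelled nodes thus passes from $n^{-1+o(1)}$ to at least $n^{\log n}$ within a polylogarithmic window around $\beta_n^\star$.

### 3.3 Consequences for numerical integration

**Theorem 3.3.** *Uniformly in (2) and in $f\in\mathcal H_K$,*
$$\mathbb E\,|\mu_n(f)-\pi(f)|^2\le(1+o(1))\,|f|_s^2/\beta.$$
*If moreover $\beta/n\to\infty$, then $\sqrt\beta\,(\mu_n(f)-\pi(f))$ converges in law to $\mathcal N(0,|f|_s^2)$ for every fixed $f\in\mathcal H_K$.*

We run MALA on $\mathbb R^{dn}$ with the periodic potential $H$, and project its output to the torus.

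**Corollary 3.4.** *Assume (2) and let $\delta\in(0,1/2)$. For a suitable step size and every initial configuration, the law of MALA after $(n/\delta)^C$ steps is within $\delta$ of $\mathbb P_{n,\beta}$ in total variation. At the largest $\beta$ in (2), polynomially many steps produce an equal-weight rule with root mean square error at most*
$$(1+o(1))\,\|f\|_{\mathcal H_K}\,n^{-1/2-s/d}(\log n)^{12s/d}\qquad\text{for all }f\in\mathcal H_K.$$

## 4. Discussion

The schedule $\beta=n^2$ recommended by Rouault et al. (2024) always lies in the fast regime. So does $\beta=n^3$ when $s>d$. The bottleneck they anticipated does exist in dimension two, but its location depends on the smoothness of the kernel. It appears only once the optimal randomized rate has been reached, up to logarithms.

Our results have several limitations. They concern the uniform target on a torus. A density $p\in H^s$ can be handled by integrating $fp$, but we do not analyze the Gibbs measure built on $p$. Lemma 5.1 uses translation invariance, and a non-uniform target may create macroscopic traps. Superpolynomial slowness is proved only for $d=2$. We have not optimized the logarithms or the exponent in Corollary 3.4, and the behavior at $\beta\asymp\beta_n^\star$ remains open.

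## 5. Proofs

The proof of Theorem 3.1 has three parts. We first show that slow eigenfunctions live on configurations that are regular at all scales. We then construct a way to move a node across such a configuration at negligible cost. Together with Bochner's formula, this excludes symmetric eigenvalues strictly between $0$ and the right side of (3), and continuity in $\beta$ concludes.

### 5.1 Rescaling and notation

In Sections 5.1 to 5.5, we assume (2), and all estimates are uniform in $\beta$. Set
$$\ell=\log n,\qquad L=(\beta/n)^{1/(2s)}\ge1,\qquad\rho=n/L^d\ge\ell^{12}.$$
We work on $\mathbb T_L=L\mathbb T$, which divides all eigenvalues by $L^2$. The minimum in (3) becomes
$$\omega_*=\min_{k\in L^{-1}\Lambda_0^*\setminus\{0\}}\omega(k)\in[1,C],\qquad\omega(k)=|k|^2+|k|^{2-2s}.$$
Let $\phi$ be the mean-zero Green function of $(-\Delta)^s$ on $\mathbb T_L$, and put
$$\mu=\rho^{-1}\sum_i\delta_{x_i},\qquad\nu=\mu-dx,\qquad u=\phi*\nu.$$
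Then $H=\frac1{2\rho}\sum_{i,j}\phi(x_i-x_j)$ and $\nabla_iH=\nabla u(x_i)$. For a vector field $b$ on configuration space, let $\mathsf Db=b\cdot\nabla H-\operatorname{div}b$, so that
$$\mathbb E[G\,\mathsf Db]=\mathbb E[b\cdot\nabla G].\tag{4}$$

We lift $\mu$ and $u$ periodically to $\mathbb R^d$. A decaying function on $\mathbb R^d$ is evaluated at a node by summing over the lifts of that node. All localization lengths are at most $CL$, so this only affects constants.

Let $\|f\|_*$ be the sum of $\sup|f|$ over unit cubes, covering one period if $f$ is periodic. With $p_t$ the heat kernel, we have, up to additive constants,
$$\phi=\phi_0+\int_1^\infty\phi_R\,\frac{dR}R,\qquad\phi_R=\frac{2R^{2s}}{(s-1)!}\,p_{R^2}.$$
Here $\phi_0$ collects the scales $R\le1$. Since $2s-d\ge3$, it belongs to $C^{2,1/2}\cap H^{s+1}$. Away from the origin, it is smooth with Gaussian decay. For $j\ge1$ and $R\ge1$,
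$$\|\nabla^j\phi_R\|_\infty\le C_jR^{2s-d-j},\qquad\|\nabla^j\phi_R\|_*\le C_jR^{2s-j}.\tag{5}$$

We measure the regularity of a configuration by
$$\mathsf e=\sup_z\|\nabla^su\|_{L^2(B(z,1))},$$
which is an $n^C$-Lipschitz function of the nodes. We have
$$\nu(f)=\int\nabla^sf:\nabla^su,\qquad|\nu(f)|\le C\mathsf e\,\|\nabla^sf\|_*.\tag{6}$$

Suppose that $\mathsf e=o(1)$. Then $\mu(B(z,r))\le Cr^d$ for all $r$ above any fixed positive number. Moreover, for $f$ supported in a unit ball and for every $z$,
$$|\nu(f)|\le o(1)\|f\|_{C^{1/2}},\qquad\inf_{\deg p\le s}\|u-p\|_{C^2(B(z,1))}=o(1).\tag{7}$$
The first bound follows by mollifying $f$. It gives $\|\phi_0*\nu\|_{C^2}=o(1)$, while (5) and (6) give $|\nabla^{s+1}\phi_R*\nu|\le C\mathsf e/R$. This proves the second.

Finally, $\mathcal P$ denotes the space of polynomial vector fields of degree at most $2s-2$.

### 5.2 Slow eigenfunctions live on regular configurations

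For $m\in\{s,2s\}$, define
$$N^m_{z,R}=\sup\Big\{R^{-d}\,\nu\big(f(\tfrac{\cdot-z}R)\big):f\in C_c^\infty(B(0,1)),\ \|f\|_{H^m}\le1\Big\},\qquad M_r=\sup_zN^s_{z,r}.$$
Fix a small $\epsilon_0>0$. If $M_r\le\epsilon_0$, every ball $B$ of radius $r$ satisfies $\mu(B)\le Cr^d$, and $\int_B|p|^2d\mu\ge c\int_B|p|^2dx$ for all $p\in\mathcal P$.

**Lemma 5.1.** *There is $\delta_0\in(0,1/4)$ with the following property. Let $1\le r\le\delta_0R$ and $R\le CL$. Put $\gamma_s=(\rho R^d)^{-1/2}$ and $\gamma_{2s}=(r/R)^s\gamma_s$. For every Lipschitz $G$ supported in $\{M_r\le\epsilon_0\}$,*
$$\mathbb E\big[(N^m_{z,R}/\gamma_m)^2G^2\big]\le C\,\mathbb E\big[G^2+R^{2-2s}|\nabla G|^2\big].$$

*Proof.* Take $z=0$ and $\theta(x)=\exp(-\sqrt{1+|x/R|^2})$. Let $\Pi$ be the orthogonal projection onto $\mathcal P$ in $L^2(\theta\mu)$. Define
$$U=(I-\Pi)\nabla u,\qquad b_i=(\theta U)(x_i),\qquad\mathcal A=\rho\int\theta|U|^2d\mu+\rho\int\theta|\nabla^sU|^2dx.$$
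Then $|b|^2\le C\mathcal A$. On each ball of radius $r$, approximate $U$ uniformly by a polynomial of degree less than $s$, using the Sobolev and Poincaré inequalities. Summing over balls gives
$$\rho\int\theta|U|^2dx\le Cr^{2s}\mathcal A.\tag{8}$$

We bound $\mathsf Db$ from below. By orthogonality, $b\cdot\nabla H=\rho\int\theta|U|^2d\mu$. The divergence has three terms.

The first term comes from the evaluation point, and equals $\rho\,\nu(\operatorname{div}(\theta U))$. Since $\nabla\nu=(-\Delta)^sU$, its negative is
$$\rho\int\nabla^s(\theta U):\nabla^sU\ \ge\ \frac\rho2\int\theta|\nabla^sU|^2-C\rho R^{-2s}\int\theta|U|^2.$$
We used $|\nabla^j\theta|\le CR^{-j}\theta$ and interpolation on cubes of side $R$. By (8), the last term is at most $\mathcal A/4$ if $\delta_0$ is small.

The second term comes from the dependence of $u$ on $x_i$. It involves $(I-\Pi)$ applied to the columns of $\rho^{-1}\nabla^2\phi(\cdot-x_i)$. Bound the scales below $R$ by (5), and Taylor expand the scales above $R$ to degree $2s-2$. Each column is then within $C\rho^{-1}R^{2s-2-d}(1+|x|/R)^{2s-1}$ of an element of $\mathcal P$. An orthonormal basis $(q_\alpha)$ of $\mathcal P$ in $L^2(\theta\mu)$ satisfies
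$$|q_\alpha|+R|\nabla q_\alpha|\le CR^{-d/2}(1+|x|/R)^{2s-2},$$
so $I-\Pi$ preserves this bound. As $\sum_i\theta(x_i)(1+|x_i|/R)^{2s-1}\le C\rho R^d$, the second term is $O(R^{2s-2})$.

The third term comes from the dependence of $\Pi$ on $x_i$. Differentiating the normal equations shows that it equals
$$-\rho^{-1}\sum_{i,\alpha}(\theta q_\alpha)(x_i)\cdot\nabla(\theta\,U\cdot q_\alpha)(x_i).$$
By the embedding $H^s\subset C^1$ on cubes of side $R$, Cauchy–Schwarz and (8), it is $O(R^{s-1}\sqrt{\mathcal A})$.

Altogether $\mathsf Db\ge\mathcal A/8-CR^{2s-2}$. Applying (4) to $G^2$ gives
$$\mathbb E[\mathcal AG^2]\le C\,\mathbb E[R^{2s-2}G^2+|\nabla G|^2].$$
Finally, $\nu=-\operatorname{div}(-\Delta)^{s-1}U$. Move $s-1$ derivatives to the test function if $m=s$. If $m=2s$, move all $2s-1$ derivatives and use (8). In both cases $N^m_{z,R}\le C\gamma_mR^{1-s}\sqrt{\mathcal A}$. ∎

Set $\varepsilon=C_0\ell^3\rho^{-1/2}$, with $C_0$ a large constant. Note that $\rho^{-1}=o(\varepsilon)$ and $\varepsilon\ell^2=o(1)$.

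**Proposition 5.2.** *If $-\mathcal LF=\lambda F$, $\mathbb EF^2=1$ and $0\le\lambda\le\omega_*$, then*
$$\mathbb E\big[(F^2+|\nabla F|^2)\mathbf 1_{\mathsf e>\varepsilon}\big]\le e^{-\ell^2}.$$

*Proof.* We use exponential weights in the manner of Agmon (1982), through the identity
$$\mathbb E|\nabla(Fh)|^2=\lambda\,\mathbb E[F^2h^2]+\mathbb E[F^2|\nabla h|^2].\tag{9}$$
Let $\mathbb Q=F^2\mathbb P$, $T=\ell^3$ and $q_r=\mathbb Q(M_r>\epsilon_0/2)$. Let $\chi$ be an $n^C$-Lipschitz cutoff, equal to one on $\{M_r\le\epsilon_0/2\}$ and supported in $\{M_r\le\epsilon_0\}$.

Put $N=N^m_{z,R}/\gamma_m$. On the support of $\chi$ we have $|\nabla N^m_{z,R}|^2\le C\rho^{-1}R^{-d-2}$, and hence $R^{2-2s}|\nabla N|^2\le C$. Lemma 5.1 and (9), with $h=\chi e^{\min(N,T)}$, give
$$\mathbb E[(N^2-C)F^2h^2]\le n^Ce^{2T}q_r.$$
The negative part of the integrand is at most $CF^2$. Therefore
$$\mathbb Q(N^m_{z,R}\ge T\gamma_m)\le Ce^{-2T}+n^Cq_r.\tag{10}$$

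By periodicity, $M_r\le CL/r$ for $r\ge L$ and every configuration. So $q_r=0$ for some dyadic $r\le CL$. Apply (10) with $m=s$, $R=r/\delta_0$ and $z$ in a unit net. Outside a set of $\mathbb Q$-mass $n^C(e^{-T}+q_r)$, we get $M_{r/2}\le CT\rho^{-1/2}$. After $O(\ell)$ iterations, $M_1\le CT\rho^{-1/2}$ outside a set of mass $e^{C\ell^2-T}$.

Now apply (10) with $r=1$ and $m=2s$, at all dyadic scales. Outside a set of mass $e^{C\ell^2-T}$,
$$\sup_zN^{2s}_{z,R}\le CT\rho^{-1/2}R^{-s-d/2}\qquad(1\le R\le L).$$
A partition of unity at scale $R$ yields $|\nabla^s\phi_R*\nu|\le CT\rho^{-1/2}R^{-d/2}$. This extends to $R>L$ by the exponential decay of the heat semigroup on mean-zero functions. By duality, $\|\nabla^s\phi_0*\nu\|_{L^2(B(z,1))}\le CM_1$. Summing over scales gives $\mathbb Q(\mathsf e>\varepsilon/2)\le e^{C\ell^2-T}$. The gradient bound follows from (9), with $h$ a cutoff function of $\mathsf e$. ∎

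The proposition applies in particular to $F=1$. Errors that are supported in $\{\mathsf e>\varepsilon\}$ and bounded by $n^C(1+F^2+|\nabla F|^2)$ are thus smaller than any power of $n$ in expectation. We call them *negligible*. From now on, $\chi$ is a cutoff function of $\mathsf e$, equal to one on $\{\mathsf e\le\varepsilon\}$ and supported in $\{\mathsf e\le2\varepsilon\}$.

### 5.3 Moving a node together with its screening cloud

Even on regular configurations, $\nabla u$ can be as large as a power of $n$. Locally, however, its large part is a polynomial. We correct vector fields so that they act exactly on polynomials.

In this subsection, the first two nodes may carry a weight $t\in[0,1]$. In that case $\rho$ is replaced by $\rho_t=(n-2+2t)/L^d$ in the definitions of $\mu$ and of the fields $b$ below.

Fix a nonzero smooth $\zeta\ge0$ supported in $B(0,1)$. Let $1\le r\le CL$, and let $W$ be a vector field supported in $B(0,r)$ with $|\nabla^jW|\le C_jr^{-j}$. For a center $z$, set
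$$\widetilde W=W(\cdot-z)+(\zeta Q)\big(\tfrac{\cdot-z}r\big),$$
where $Q\in\mathcal P$ is chosen so that $\int\widetilde W\cdot p\,d\mu=\int W(\cdot-z)\cdot p\,dx$ for all $p\in\mathcal P$. Put $b_j=\rho^{-1}\widetilde W(x_j)$ and
$$\begin{aligned}\sigma(g)&=\int\widetilde W\cdot\nabla g\,d\mu-\int W(\cdot-z)\cdot\nabla g\,dx\\&=\nu(\widetilde W\cdot\nabla g)+\int(\zeta Q)(\tfrac{x-z}r)\cdot\nabla g\,dx.\end{aligned}\tag{11}$$
The distribution $\sigma$ annihilates polynomials of degree at most $2s-1$.

**Lemma 5.3.** *If $\mathsf e\le3\varepsilon$, then $Q$ is well defined and:*

1. *$|Q|+r|\nabla_zQ|\le C\varepsilon r^{-s}$ and $|\nabla_jQ|\le C\rho^{-1}r^{-d-1}\mathbf 1_{|x_j-z|\le r}$;*
2. *$|\operatorname{div}b|\le C\varepsilon r^{d-2}$, whether $z$ is fixed or is one of the nodes;*
3. *$|\sigma(u)|\le C\varepsilon^2r^{d-1}$;*
4. *$\sup_y\|\nabla^s\phi*\sigma\|_{L^2(B(y,1))}\le C$.*

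*Proof.* 1. In a fixed basis $(p_\alpha)$ of $\mathcal P$, the linear system for $Q$ has matrix and right side
$$r^{-d}\int(\zeta\,p_\alpha\cdot p_{\alpha'})(\tfrac{x-z}r)\,d\mu,\qquad-r^{-d}\int W(x-z)\cdot p_\alpha(\tfrac{x-z}r)\,d\nu.$$
By (6), the matrix is within $C\varepsilon r^{-s}$ of a fixed positive definite matrix, and the right side is $O(\varepsilon r^{-s})$. Differentiating the system gives the other bounds.

2. The evaluation points contribute $\nu(\operatorname{div}\widetilde W)+O(1/(\rho r))$, and the first term is $O(\varepsilon r^{d-1-s})$. By item 1, the dependence of $Q$ and $z$ on the nodes contributes $O(1/(\rho r))$.

3. Replace $u$ by $g=u-p$, where $\deg p<s$ and $\|\nabla^jg\|_{L^2(B(z,r))}\le C\varepsilon r^{s-j+d/2}$ for $j\le s$. The last integral in (11) is then $O(\varepsilon^2r^{d-1})$. Expand
$$\nu(\widetilde W\cdot\nabla g)=\int\nabla^s(\widetilde W\cdot\nabla g):\nabla^sg.$$
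The term with no derivative on $\widetilde W$ equals $-\frac12\int\operatorname{div}\widetilde W\,|\nabla^sg|^2$. This term and all the others are $O(\varepsilon^2r^{d-1})$.

4. Test against $h$ of unit norm in $L^2(B(y,1))$, and put $g_R=\nabla^s\phi_R*h$. The function $\nabla g_0$ is bounded with Gaussian decay, so $|\sigma(g_0)|\le C$.

For $1\le R\le r$, we have $\|\nabla^jg_R\|_*\le CR^{s-j}$, so (6) and (11) give $|\sigma(g_R)|\le C\varepsilon/R$. For $R\ge r$, subtract the Taylor polynomial of degree $s$ and use $|\nabla^{s+1}g_R|\le CR^{-d-1}$. This gives $|\sigma(g_R)|\le C\varepsilon r^dR^{-d-1}\le C\varepsilon/R$. Integrate against $dR/R$. ∎

Fix an even smooth $\eta_1$, supported in $B(0,1)$, such that convolution with $\eta_1$ preserves polynomials of degree at most $s$. For a small fixed $a>0$, put $\eta=a^{-d}\eta_1(\cdot/a)$. Constants may now depend on $a$, *except in terms written $Ca$ or $Ca^{j}$*. We will let $n\to\infty$ first and $a\to0$ afterwards.

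On $\mathbb T_L$, write $\langle x\rangle=1+\operatorname{dist}(x,0)$ and
$$\Xi=\nabla\Delta^{-1}(\eta-L^{-d}),\qquad w_j=\langle x_j-x_1\rangle^{-d}+\langle x_j-x_2\rangle^{-d}.$$
Then $|\nabla^j\Xi|\le C_j\langle x\rangle^{1-d-j}$. When $\mathsf e\le3\varepsilon$, we have $\sum_jw_j\le C\rho\ell$ and $\sum_jw_j^2\le C\rho$.

**Proposition 5.4.** *There are an open set $\Omega\subset\mathbb T_L^{n-2}$, a $C^1$ injection $\Phi:\mathbb T_L^2\times\Omega\to\mathbb T_L^n$, and a product measure $\mathsf m=dz\,dz'\,\mathsf m'(dY)$ with the following properties.*

1. *The image of $\Phi$ contains $\{\mathsf e\le\varepsilon\}$ and is contained in $\{\mathsf e\le3\varepsilon\}$. On the image, $d\Phi_*\mathsf m/d\mathbb P=1+o(1)$ uniformly.*
2. *$\Phi$ commutes with the exchange of the first two nodes, and moves every node by $O(1/\rho)$.*
3. *The matrices $V_j=\partial\Phi_j/\partial z$ satisfy*
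$$V_j=\delta_{j1}\big(I+O(\rho^{-1})\big)-\rho^{-1}\nabla\Xi(x_j-x_1)+O(\varepsilon\ell\rho^{-1}w_j).\tag{12}$$

*Proof.* We raise the weight $t$ of the first two nodes from $0$ to $1$, while all nodes move to make room. A dyadic partition of unity gives $\Xi=\sum_rr^{1-d}W_r$, with $1\le r\le CL$ and $W_r$ as above. Let $\widetilde W_{r,l}$ be the corrected field centered at $x_l$, and consider the flow
$$\dot x_j=\rho_t^{-1}\sum_{l=1,2}\sum_rr^{1-d}\,\widetilde W_{r,l}(x_j),\qquad1\le j\le n.$$
Put $\tau_l(g)=g(x_l)-\eta*g(x_l)$. Since $\operatorname{div}\Xi=\eta-L^{-d}$, along the flow we have
$$\frac d{dt}(\rho_t\nu)=\sum_{l=1,2}\Big(\tau_l+\sum_rr^{1-d}\sigma_{r,l}\Big).\tag{13}$$

The Sobolev and Poincaré inequalities give $|\tau_l(g)|\le C\|\nabla^sg\|_{L^2(B(x_l,1))}$. Hence $|\tau_l(u)|\le C\mathsf e$ and $\|\nabla^s\phi*\tau_l\|_{L^2}\le C$. Since $d\ge2$, we have $\sum_rr^{1-d}\le C$. By item 4 of Lemma 5.3, $\mathsf e$ therefore changes by $O(1/\rho)=o(\varepsilon)$ as long as it stays below $3\varepsilon$.

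At $t=0$, $\mathsf e$ depends only on the last $n-2$ nodes $Y$. Let $\Omega=\{Y:\mathsf e<2\varepsilon\}$, and let $\Phi$ be the time-one map. Running the flow forward and backward proves the two inclusions. Item 2 is clear.

The weighted energy is $H_t=\frac{\rho_t^2}{2\rho}\nu(u)$. By (13) and Lemma 5.3, its derivative along the flow is $O(\varepsilon+\varepsilon^2\ell)$, and the divergence of the flow is $O(\varepsilon)$. The energy $H_0$ depends only on $Y$. Liouville's formula gives item 1, with $\mathsf m'$ proportional to $e^{-H_0}dY$.

By item 1 of Lemma 5.3, the linearized flow satisfies $V_j(0)=\delta_{j1}I$ and
$$\dot V_j=\rho_t^{-1}\sum_{l=1,2}\nabla\Xi(x_j-x_l)(V_j-V_l)+O\Big(\varepsilon\rho^{-1}w_j\sum_i|V_i|\Big).$$
The $w_j$ change by bounded factors, so we may freeze them. Put $S=\max_j\rho|V_j-\delta_{j1}I|/w_j$. Then $\sum_i|V_i|\le C(1+\ell S)$, and hence $\dot S\le C(1+S)$. Thus $S\le C$. Substituting this bound in the equation and integrating gives (12). ∎

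### 5.4 Proof of the lower bounds in Theorem 3.1

**Proposition 5.5.** *If $\lambda\le\omega_*$ is an eigenvalue of $-\mathcal L$ with a symmetric eigenfunction, then $\lambda(\omega_*-\lambda)\le o(1)$.*

*Proof.* Let $F$ be the normalized eigenfunction. It is $C^3$ by Schauder estimates. Put
$$v_i=\nabla_iF,\qquad J=\rho^{-1}\sum_jv_j\delta_{x_j},\qquad h^2=\mathbb E\sum_i|\nabla v_i|^2,$$
where $\nabla v_i$ is the gradient in all the nodes. Write $J=J^\parallel+J^\perp$, where $J^\parallel$ is a gradient and $J^\perp$ is divergence-free and includes the constant mode. A subscript $k$ denotes a Fourier coefficient for the normalized Lebesgue measure.

*Step 1: Bochner's formula.* Computing the Hessian of $H$ gives
$$\lambda^2=h^2+\mathcal I+n\,\mathbb E\big[\nabla^2u(x_1)(v_1,v_1)\big],\qquad\mathcal I=n\,\mathbb E\sum_{k\ne0}|k|^{2-2s}|J_k^\parallel|^2.$$
Apply Lemma 5.3 with $r=1$, $z=x_1$ and $W=(\partial_\alpha\eta)e_{\alpha'}$. By (7),
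$$\mathsf Db=-\partial_\alpha\partial_{\alpha'}u(x_1)+o(1),\qquad|b|\le C\rho^{-1/2}.$$
Use (4) with $G=\chi v_1^\alpha v_1^{\alpha'}$. Up to negligible errors, the last term in Bochner's formula is bounded in absolute value by $o(\lambda)+C\rho^{-1/2}h\sqrt\lambda$. Therefore
$$\lambda^2=h^2+\mathcal I+o(1),\qquad h\le\omega_*+o(1).\tag{14}$$

We now express all quantities in the coordinates $(z,z',Y)$ of Proposition 5.4, and write $\|\cdot\|$ for the norm of $L^2(n\,\mathsf m)$. Put $g=v_1\circ\Phi$. By (12), the operator norm of $\partial\Phi/\partial z$ is $1+o(1)$, and by symmetry so is that of $\partial\Phi/\partial z'$. Hence
$$\|g\|^2=\lambda+o(1),\qquad\|\nabla_zg\|^2\le h^2+o(1).\tag{15}$$
For a nonnegative family $(f_j)$ that is equivariant under permutations, Cauchy–Schwarz and averaging over labels give
$$\Big\|\rho^{-1}\sum_jw_jf_j\Big\|^2\le C\ell^2\,\mathbb E\sum_jf_j^2.\tag{16}$$
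On $\{\mathsf e\le3\varepsilon\}$, the local mass bound also gives
$$\Big\|\eta*\rho^{-1}\sum_jc_j\delta_{x_j}\Big\|^2_{H^{d+1}}\le\frac C\rho\sum_j|c_j|^2,\qquad\sum_i\sup_{B(x_i,1)}|f|^2\le C\rho\|f\|^2_{H^d}.\tag{17}$$

*Step 2: one node has little influence on $\eta*J$.* For $\bullet\in\{\parallel,\perp\}$, let $A^\bullet(y,z)$ be $\eta*J^\bullet(y)$ in the configuration $\Phi(z,z',Y)$. Let $\bar A^\bullet(y)$ be its average over $z$. We claim that
$$\|\eta*J^\bullet(x_1)-\bar A^\bullet(z)\|=o(1).\tag{18}$$
By (17), replacing $x_1$ by $z$ costs $O(1/\rho)$. Next, expand $A^\bullet(y,z)-\bar A^\bullet(y)$ in a double Fourier series, and set $y=z$. Since $d\ge2$,
$$\sup_k\sum_{q\ne0}(1+|k-q|)^{-2d}|q|^{-2}\le CL^d\ell.$$
Cauchy–Schwarz therefore gives
$$\int|A^\bullet(z,z)-\bar A^\bullet(z)|^2dz\le C\ell\int\|\nabla_zA^\bullet(\cdot,z)\|_{H^d}^2\,dz.$$
Differentiate both the coefficients and the positions in $J$. By (17) and the symmetry of $\nabla^2F$,
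$$\|\nabla_zA^\bullet(\cdot,z)\|^2_{H^d}\le\frac C\rho\Big(\sum_j|V_j|\,(|\nabla v_j|+|v_j|)\Big)^2.$$
By (12) and (16), the square of the left side of (18) is $O(\ell^3/\rho)$, which proves the claim.

*Step 3: nearby nodes have nearly equal $v_i$.* We have $\eta*\mu=1+o(1)$ and
$$|v_1\,\eta*\mu(x_1)-\eta*J(x_1)|^2\le\frac{Ca^{-d}}\rho\sum_{j:|x_j-x_1|\le a}|v_1-v_j|^2.$$
Because $F$ is symmetric, $(v_1-v_2)\circ\Phi=g(z,z',Y)-g(z',z,Y)$. This function has mean zero on $B\times B$ for every ball $B$. Cover $\{|z-z'|\le2a\}$ by such products, with radius $3a$ and bounded overlap. The Poincaré inequality on each product gives, up to a negligible error,
$$\mathbb E\big[\mathbf 1_{|x_1-x_2|\le a}|v_1-v_2|^2\big]\le Ca^2\,\mathbb E\big[\mathbf 1_{\mathsf e\le3\varepsilon}\mathbf 1_{|x_1-x_2|\le7a}|\nabla v_1|^2\big].$$
The function $|\nabla v_1|^2$ is symmetric in $x_2,\dots,x_n$. Averaging over the second label bounds the right side by $Ca^{d+2}\rho h^2/n^2$. Together with (18), this yields
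$$\|g-\bar A^\parallel-\bar A^\perp\|\le Ca+o(1).\tag{19}$$

*Step 4: the divergence-free part is small.* Convolution of $J$ with $\nabla\Xi$ gives $\eta*J^\parallel$. By (12) and (16),
$$\nabla_z(F\circ\Phi)=\sum_jV_j^\top v_j=g-\eta*J^\parallel(x_1)+O(\varepsilon\ell^2)$$
in the norm $\|\cdot\|$. For fixed $(z',Y)$, both $\nabla_z(F\circ\Phi)$ and $\bar A^\parallel$ are gradients on the whole torus. By (18), the divergence-free part of $g$, as a field in $z$, is therefore $o(1)$. Projecting (19) onto gradients gives
$$\|g-\bar A^\parallel\|\le Ca+o(1).\tag{20}$$

*Step 5: conclusion.* Put $c_k=\min(|k|^{2-2s},\omega_*)\mathbf 1_{|k|^2\le\omega_*}$, with the value $\omega_*$ at $k=0$. Then $|k|^2+c_k\ge\omega_*$ for every frequency. We have $\bar A_0^\parallel=0$, and $|\hat\eta(k)|\le1+Ca$ whenever $c_k\neq0$, where $\hat\eta$ is the multiplier of convolution with $\eta$. Jensen's inequality and (20) give
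$$\mathcal I\ge\sum_kc_k\|\bar A^\parallel_k\|^2-Ca-o(1)\ge\sum_kc_k\|g_k\|^2-Ca-o(1).$$
By (14) and (15), $\lambda^2\ge\omega_*\lambda-Ca-o(1)$. Let $a\to0$. ∎

**The symmetric gap.** At $\beta=n$, we use the argument of Ledoux (2001). The conditional density of one node is bounded above and below, so its generator $\mathcal L_i$ has gap at least $c$. Positive definiteness of $K$ gives $\sum_{i\ne j}\nabla_i\nabla_jH(v_i,v_j)\ge-C|v|^2/n$. Bochner's formula then yields
$$\mathbb E(\mathcal LF)^2\ge\sum_i\mathbb E(\mathcal L_iF)^2-\frac Cn\mathbb E|\nabla F|^2\ge\Big(c-\frac Cn\Big)\mathbb E|\nabla F|^2.$$
So the gap is bounded below at $\beta=n$.

For fixed $n$, the rescaled symmetric gap is continuous in $\beta$. By Proposition 5.5, at each $\beta$ in (2) it is either $o(1)$ or at least $\omega_*-o(1)$. The second alternative holds at $\beta=n$, and therefore holds throughout (2).

**The labelled gap.** The operator $\mathcal L$ commutes with permutations. It thus suffices to consider a normalized eigenfunction $F$ that is orthogonal to all symmetric functions and has rescaled eigenvalue $\lambda\le1$. The spectral gap of random transpositions (Diaconis and Shahshahani, 1981) gives
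$$1\le\frac1{2n}\sum_{i<j}\mathbb E(F-F^{ij})^2,$$
where $F^{ij}$ is $F$ with $x_i$ and $x_j$ exchanged.

Apply Proposition 5.4 to each pair, and the Poincaré inequality on $\mathbb T_L^2$ to the variables $(z,z')$. By (12), the right side is at most $o(1)$ plus
$$CL^2\,\mathbb E\,\mathbf 1_{\mathsf e\le3\varepsilon}\sum_i\Big(|v_i|^2+|\eta*J^\parallel(x_i)|^2+\Big(\frac{\varepsilon\ell}\rho\sum_j\langle x_j-x_i\rangle^{-d}|v_j|\Big)^2\Big).$$
By (17) and Cauchy–Schwarz, this is at most $CL^2\lambda$. Hence $L^2\lambda\ge c$, which proves $\lambda_{n,\beta}\ge c$. ∎

### 5.5 Proof of Theorem 3.3 and of the upper bound in (3)

Let $f$ be $\cos(k\cdot x)$ or $\sin(k\cdot x)$ on $\mathbb T_L$, with $0<|k|^2\le\omega_*$. Cut $\nabla f/|k|$ into $O(L^d)$ pieces supported in unit balls $B(z,1)$ with bounded overlap. Correct each piece as in Lemma 5.3, and let $b$ be the sum of the resulting fields. On $\{\mathsf e\le3\varepsilon\}$,
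$$\mathsf Db=\frac{\omega(k)}{|k|}\,\nu(f)+\mathcal R,\qquad b\cdot\nabla\nu(f)=(1+o(1))\frac{|k|L^d}{2\rho},\tag{21}$$
where
$$\mathcal R=\sum_z\Big[\sigma_z(u)-\nu\big(\operatorname{div}(\zeta Q_z)(\cdot-z)\big)-\rho^{-1}\sum_i\big(\zeta\operatorname{tr}\nabla_iQ_z\big)(x_i-z)\Big].$$

We claim that $|\nabla_j\mathcal R|=o(1/\rho)$. The last two terms depend on $x_j$ for $O(1)$ centers only. By the linear system for $Q_z$, their derivatives are $O(\varepsilon/\rho)$ and $O(\rho^{-2})$.

In the first term, differentiate first with $u$ held fixed. Again only $O(1)$ centers contribute. Since $\sigma_z$ annihilates polynomials for every configuration, we may subtract from $u$ the polynomial in (7), and the derivative is $o(1/\rho)$.

Differentiating $u$ gives $-\rho^{-1}\sum_z\sigma_z(\nabla\phi(\cdot-x_j))$. By (7) and (11), $\phi_0$ contributes $o(1/\rho)$. After subtracting Taylor polynomials of degree $2s-1$, the scale $R$ contributes at most $o(1/\rho)\|\nabla^{2s+1}\phi_R\|_*\le o(1/\rho)/R$. This proves the claim.

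By translation invariance, $\nu(f)$ is centered. Hence (4) with $G=\chi$ shows that $\mathbb E[\chi\mathcal R]$ is negligible. The symmetric gap then gives $\mathbb E(\chi\mathcal R)^2=o(L^d/\rho)$.

Write $\operatorname{Var}\nu(f)=S(k)L^d/(2\rho)$. Using (4) with $G=\chi\nu(f)$ in (21), we get
$$\frac{\omega(k)}{|k|}S(k)=(1+o(1))|k|+o(1)\sqrt{S(k)}.$$
Since $\omega(k)\ge1$, it follows that
$$S(k)=(1+o(1))\frac{|k|^2}{\omega(k)}=\frac{1+o(1)}{1+|k|^{-2s}}.\tag{22}$$
The Dirichlet energy of $\nu(f)$ is $|k|^2L^d/(2\rho)$, so its Rayleigh quotient is $(1+o(1))\omega(k)$. Choosing the minimizing $k$ completes the proof of Theorem 3.1.

For $|k|\ge1$, the symmetric gap gives $S(k)\le(1+o(1))|k|^2$. Together with (22), this shows $S(k)\le(1+o(1))|k|^{2s}$ for all $k$. Distinct Fourier modes are uncorrelated by translation invariance. In the original units, every $f\in\mathcal H_K$ therefore satisfies
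$$\mathbb E|\mu_n(f)-\pi(f)|^2=\frac1n\sum_{k\ne0}S(k/L)|\hat f(k)|^2\le(1+o(1))\frac{|f|_s^2}\beta.$$

For the limit law, we use Stein's method, as do Lambert, Ledoux and Webb (2019) for log-gases. Let $f$ be a trigonometric polynomial, $L\to\infty$, and $Z=\sqrt\beta(\mu_n(f)-\pi(f))$. Take the corresponding linear combination $b$ of the fields above. By (21), (6) and the orthogonality of the modes,
$$\chi Z=\chi\,\mathsf Db+o_{L^2}(1),\qquad\chi\,b\cdot\nabla Z=\chi\,|f|_s^2+o(1).$$
Then (4) gives $\mathbb E[Ze^{itZ}]=it|f|_s^2\,\mathbb Ee^{itZ}+o(1)$, locally uniformly in $t$. This identifies the Gaussian limit. The variance bound extends it to all of $\mathcal H_K$ by density. ∎

### 5.6 Proof of Theorem 3.2

On $\mathbb T$, the definition of the gap gives $\mathbb E|\hat\mu_n(k)|^2\le|k|^2/(n\lambda^{\rm sym}_{n,\beta})$ for $k\ne0$. For $t=cn^{-2/d}$, positivity of the heat kernel gives
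$$\sum_{k\ne0}e^{-t|k|^2}|\hat\mu_n(k)|^2\ge\frac{p_t(0)}n-1\ge1.$$
Taking expectations yields $\lambda^{\rm sym}_{n,\beta}\le Ct^{-1-d/2}/n\le Cn^{2/d}$.

Now let $d=2$. The notation below is local to this subsection. Dilate the torus by $\sqrt n$, and put $\nu=\sum_i\delta_{x_i}-dx$. The Gibbs weight becomes $e^{-\Gamma\mathcal E}$, where
$$\Gamma=\beta/\beta_n^\star,\qquad\mathcal E=\frac12\sum_{i,j}\phi(x_i-x_j),\qquad\hat\phi(k)=|k|^{-2s}.$$
We write $M$ for a fixed power of $\ell=\log n$, which may change from line to line. We will construct coordinates near a crystal in which the Gibbs measure pushes every single coordinate toward zero.

*Step 1: stable lattices.* For a lattice $\Lambda$ of covolume one and $q$ in the Voronoi cell of $\Lambda^*$, put $D(q)=qq^\top|q|^{-2s}+D_0(q)$, where
$$D_0(q)=\sum_{k\in\Lambda^*\setminus\{0\}}\Big(\frac{(k+q)(k+q)^\top}{|k+q|^{2s}}-\frac{kk^\top}{|k|^{2s}}\Big).$$
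By Poisson summation, $D$ is the symbol of the Hessian of $\mathcal E$ at $\Lambda$.

We use Proposition 2.12 of Leblé (2025). For the hexagonal lattice and a unit vector $v$, it states that
$$\Psi_t(q)=\sum_{k\in\Lambda^*}((k+q)\cdot v)^2e^{-t|k+q|^2}$$
satisfies $\Psi_t(q)-\Psi_t(0)\ge c(t)|q|^2$ on the Voronoi cell, with $c(t)>0$ locally uniformly in $t>0$. By compactness, the bound is also uniform in $v$. Integrating against $t^{s-1}dt$ gives $D(q)\succeq c|q|^2I$.

The function $D_0$ is smooth and even, vanishes at $0$, and depends continuously on $\Lambda$ in $C^2$. The lower bound on $D$ therefore persists for all lattices close enough to a rotated hexagonal lattice.

The shapes of the index-$n$ superlattices of a fixed planar lattice equidistribute in the modular surface as $n\to\infty$. This is the equidistribution of Hecke points (Clozel, Oh and Ullmo, 2001). For all large $n$, there are thus at least two distinct such nearly hexagonal lattices that contain $\sqrt n\Lambda_0$. Fix one of them, $\Lambda$. We consider periodic configurations
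$$x_b=b+\xi_b\quad(b\in\Lambda),\qquad|\xi_b-\xi_c|\le\epsilon_1|b-c|,\tag{23}$$
where $\epsilon_1$ is a small constant.

*Step 2: a local description of the energy.* Fix a small $k_0$ and a smooth radial cutoff $0\le\vartheta\le1$, equal to one near $0$ and supported in $B(0,k_0/2)$. Split $\hat\phi=\hat\psi+\alpha^2|k|^{-2s}$, where
$$\hat\psi=(1-\vartheta^2)|k|^{-2s}+\vartheta^2k_0^{-2s},\qquad\alpha=\vartheta\sqrt{1-(|k|/k_0)^{2s}}.$$
Away from the origin, $\psi$ is smooth and rapidly decreasing. The Hessian of its energy $\mathcal E_\psi$ has the smooth periodic symbol $D_\psi=qq^\top\hat\psi(q)+D_0(q)$.

For $|q|\ge k_0/2$ we have $D_\psi=D$. For smaller $q$, the transverse entry of $D_\psi$ is that of $D$, the longitudinal entry is at least $(k_0^{-2s}-C)|q|^2$, and the off-diagonal entry is $O(|q|^2)$. For $k_0$ small, it follows that $c|q|^2I\preceq D_\psi\preceq C|q|^2I$.

To treat the long-range part, we construct exact quadrature weights. Let $\hat\kappa$ be a smooth radial function equal to one on $B(0,2k_0)$ and supported in $B(0,3k_0)$. Define $\kappa'$ in the same way with radii $3k_0$ and $4k_0$. Let $\mathcal T$ be the operator with kernel
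$$\mathcal T(x,x')=\int\kappa(x-y)\kappa'(y-x')\,d\nu(y).$$
For $k_0$ small, this kernel vanishes when the nodes form a translate of $\Lambda$. Comparing with the translate through the node nearest to $x$ gives $|\mathcal T(x,x')|\le C\epsilon_1(1+|x-x'|)^{-100}$. Hence $I+\mathcal T$ is invertible by a Neumann series with the same decay.

The function $w=(I+\mathcal T)^{-1}1=1+O(\epsilon_1)$ has frequencies in $B(0,3k_0)$, so it solves $w=1-\kappa*(w\nu)$. With $w_b=w(x_b)$, we obtain
$$\sum_bw_b\delta_{x_b}-dx=w\nu-\kappa*(w\nu).$$
The weights $w_b$ thus integrate all frequencies in $B(0,2k_0)$ exactly. They are invariant under a common translation of the nodes. Differentiating $(I+\mathcal T)w=1$ also gives
$$|\partial_{x_{c_1}}\cdots\partial_{x_{c_j}}w_b|\le C\prod_{i\le j}(1+|c_i-b|)^{-10}\qquad(j\le3).\tag{24}$$

Let $S$ be the sampling map $f\mapsto(f(x_b))_b$ on trigonometric polynomials with frequencies in $B(0,k_0)$. It is an isometry from $L^2(dx)$ into $\mathbb R^n$ weighted by $w$, so $S^*S=I$.

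Choose a radial multiplier $m$, smooth and positive away from $0$, equal to $|k|^s$ for $0<|k|\le k_0/2$ and to $1$ for $|k|\ge k_0$. Set $m(0)=1$. For an auxiliary vector $G\in\mathbb R^n$, define
$$\mathcal C(\xi,G)=\big(I+S(m-1)S^*\big)G-S(\alpha\nu),$$
where $m$ and $\alpha$ act as Fourier multipliers. The identity $S^*S=I$ has two consequences.

- The determinant $\det\partial_G\mathcal C=\prod_km(k)$ does not depend on $\xi$.
- The unique solution of $\mathcal C=0$ is $G=S(m^{-1}\alpha\nu)$. For this $G$, we have $\mathcal E=\mathcal E_\psi+\frac12\sum_bw_bG_b^2$ up to a constant.

*Step 3: coordinates.* Factor out the common translation of the nodes, which is uniform. Put $y=D_\psi^{1/2}\xi+\bar y$, where $\bar y\in\mathbb R^2$ is an independent Gaussian vector with density proportional to $e^{-\Gamma n|\bar y|^2/2}$. It supplies the missing constant mode, so that $y$ ranges over a neighborhood of $0$ in $\mathbb R^{2n}$. By Step 2 and the coarea formula, on (23) the law of $(y,G)$ is proportional to
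$$e^{-\Gamma\mathcal F}\,\delta(\mathcal C)\,dy\,dG,\qquad\mathcal F=\mathcal E_\psi+\frac12\sum_bw_bG_b^2+\frac n2|\bar y|^2.\tag{25}$$
As a function of $(y,G)$, $\mathcal F$ has zero gradient and identity Hessian at the origin.

Call a map *tame* if the arrays of its first and second partial derivatives have absolute sums at most $M$ whenever any one index is held fixed, the index of the component included.

A lattice multiplier that is smooth away from $q=0$, with $j$th derivatives $O(|q|^{-j})$, has a kernel of absolute sum at most $C\ell$. Indeed, there are $O(\ell)$ dyadic frequency ranges, and each contributes $O(1)$. Such multipliers are therefore tame. In particular, $\partial(\xi_{b+v}-\xi_b)/\partial y_c$ is a convolution kernel in $b-c$ of absolute sum at most $C|v|\ell$.

We claim that $\mathcal C$ and $\nabla\mathcal F$ are tame on (23), for $\|G\|_\infty\le1$. Let $\check\alpha$ and $\mathsf k$ be the kernels on $\mathbb R^2$ of $\alpha$ and $m-1$. Then
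$$\mathcal C_b=G_b+\sum_{c\in\Lambda}\mathsf k(x_b-x_c)w_cG_c+\frac1n\sum_{c\in\Lambda/\sqrt n\Lambda_0}w_cG_c-\sum_{c\in\Lambda}\check\alpha(x_b-x_c)+1.$$
The kernels $\psi$ and $\check\alpha$ decrease rapidly. The kernel $\mathsf k$ and its derivatives are $O((1+|x|)^{-2-s})$, with $s\ge3$. By translation invariance, the derivatives of $w_b$ can be written in terms of the differences $\xi_c-\xi_b$. In the chain rule, each derivative in $y$ thus costs a factor $C|b-c|\ell$. The distance factors are absorbed by these decay estimates and by (24), which proves the claim.

The differential of $\mathcal C$ at the origin has the row symbol
$$r(q)=\big(i\alpha(q)\,q^\top D_\psi(q)^{-1/2},\ m(q)\big),\qquad r(0)=(0,0,1),$$
and $c\le|r|\le C$. The third component of the unit vector $\mathbf n=r^*/|r|$ is nonnegative. The reflection
$$\mathcal U=I-2\frac{(\mathbf n+e_3)(\mathbf n+e_3)^*}{|\mathbf n+e_3|^2}$$
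therefore defines a real orthogonal multiplier of the above class, and it maps $e_3$ to $-\mathbf n$.

Put $(t,t')=\mathcal U(y,G)\in\mathbb R^{2n}\times\mathbb R^n$ and $\widetilde{\mathcal C}=-|r|^{-1}\mathcal C$. In these coordinates, $\widetilde{\mathcal C}$ and $\nabla\mathcal F$ are tame, vanish at the origin, and have linear parts $t'$ and $(t,t')$.

*Step 4: the bottleneck.* Let $\epsilon=\ell^{-C_1}$ with $C_1$ large, and consider the cube $\|(t,t')\|_\infty\le\epsilon$. On it, (23) holds with room to spare. By tameness, $\|\widetilde{\mathcal C}-t'\|_\infty\le M\epsilon^2$, and the differential of $\widetilde{\mathcal C}-t'$ has row and column sums at most $M\epsilon$.

By the contraction principle, the constraint $\widetilde{\mathcal C}=0$ defines a graph $t'=\varphi(t)$ over $[-\epsilon,\epsilon]^{2n}$, with
$$\|\varphi\|_\infty\le M\epsilon^2,\qquad\|\partial_j\varphi\|_1\le M\epsilon.$$
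By (25), the density of $t$ is proportional to $e^{-\Gamma\mathcal F}/\det\partial_{t'}\widetilde{\mathcal C}$. Differentiating along the graph gives
$$\partial_j\mathcal F=t_j+O(M\epsilon^2),\qquad|\partial_j\log\det\partial_{t'}\widetilde{\mathcal C}|\le M.$$
For the second bound, the inverse matrix has entries at most $2$, and the entries of the differentiated matrix have absolute sum at most $M$.

Suppose that $\Gamma\ge\ell^{2C_1+2}$. On $\{t_j\ge\epsilon/4\}$, the derivative of the log-density in $t_j$ is at most $-\Gamma\epsilon/8$, and the symmetric statement holds on $\{t_j\le-\epsilon/4\}$. Shift this single coordinate by $\epsilon/4$ toward zero and sum over $j$. Conditionally on the cube, this gives
$$\mathbb P\big(\|(t,t')\|_\infty\ge\epsilon/2\big)\le4n\,e^{-\Gamma\epsilon^2/32}.\tag{26}$$

Let $\chi$ be a cutoff function of $\|(t,t')\|_\infty$, equal to one below $\epsilon/2$ and to zero above $\epsilon$. Put $F_\Lambda=(\mathbb E_{\bar y}\chi^2)^{1/2}$, extended by zero outside (23). Since $G=S(m^{-1}\alpha\nu)$ is an $n^C$-Lipschitz function of the nodes, (26) gives
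$$\mathbb E|\nabla F_\Lambda|^2\le n^Ce^{-\Gamma\epsilon^2/32}\,\mathbb EF_\Lambda^2.\tag{27}$$

Finally, suppose that the same point set has the form (23) for two of our lattices, or for two labellings by one lattice. In both descriptions, the six nearest neighbors of each point are its lattice neighbors. We thus obtain an isomorphism of two planar triangular lattice graphs, which is necessarily affine. It stays at bounded distance from the identity, so it is a translation.

Lattice translations of the labels preserve $F_\Lambda$. Hence $F_\Lambda$ extends to a symmetric function that satisfies (27), and the functions attached to two distinct lattices have disjoint supports. A centered linear combination of two of them gives $\lambda^{\rm sym}_{n,\beta}\le n^Ce^{-\Gamma\epsilon^2/32}$. The theorem follows with $A=2C_1+1$. ∎

### 5.7 Proof of Corollary 3.4

In the original units, $\|H\|_{C^{2,1/2}}\le n^C$. By Girsanov's theorem, from any initial point, the law of the diffusion at time one has a density of $L^2(\mathbb P_{n,\beta})$-norm at most $e^{n^C}$. Since $\lambda_{n,\beta}\ge c$, the diffusion is within $\delta/3$ of equilibrium at a time $t=n^C+C\log(1/\delta)$.

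As in Dalalyan (2017), Girsanov's theorem also bounds the relative entropy between the Euler scheme of step $\tau$ and the diffusion, on $[0,t]$, by $n^Ct\tau$. The log-acceptance ratio of MALA is
$$H(x)-H(y)+\tfrac12(y-x)\cdot(\nabla H(x)+\nabla H(y))+\tfrac\tau4\big(|\nabla H(x)|^2-|\nabla H(y)|^2\big).$$
Its absolute value is at most $n^C(|y-x|^{5/2}+\tau|y-x|)$. The probability of any rejection in $t/\tau$ steps is therefore at most $n^Ct\tau^{1/4}$. Taking $\tau=(\delta/n)^{C'}$ with $C'$ large proves the first claim.

For the second, take $\delta=1/(n\beta)$. Since $\|f-\pi(f)\|_\infty\le C|f|_s$, the sampling error adds $o(|f|_s^2/\beta)$ to the bound of Theorem 3.3. ∎
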